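# Quantizing noisy manifolds without learning the split directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a partition tree can quantize data lying near a $d$-dimensional subspace, when the ambient dimension is unbounded and each node thresholds one of $2^b$ data-independent functions ($d\ge2$, $b\ge1$). If a fraction $\epsilon\le 1/2$ of the variance lies off the subspace, the best worst-case relative error at large average depth $k$ is $\epsilon+\Theta\big(\epsilon d^2/(k(d+b))\big)$, whereas learned directions approach $\epsilon$ exponentially fast. On noisy spheres, the projection split of the random projection tree attains the optimal leading constant among hyperplane trees with $b=o(d)$, as the ambient dimension, then $k$, then $d$ grow.

## 1 Introduction

A tree that splits every cell along its principal component must learn and store a vector in $\mathbb R^D$ at every node. The random projection (RP) tree of Freund, Dasgupta, Kabra and Verma [7] avoids this expense by drawing its directions at random and fitting only the thresholds. If all but a small fraction $\epsilon$ of the variance of an outlier-free cell lies in $d$ dimensions, such a split removes an $\Omega(1/d)$ fraction of that variance in expectation, whatever $D$ may be.

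This guarantee cannot be iterated forever. Imagine a jointed arm observed by thousands of slightly noisy sensors. As cells shrink, the variance due to the joints falls while the sensor noise stays put, and soon no cell looks low-dimensional. Yet much remains to be learned, since the sensors together determine the joint angles very precisely.

In this paper we find out what happens from that point on. The answer applies to the projection splits of RP trees, and to every attempt to improve them by storing a limited amount of information about each split.

### Menus, depth, and vector quantization

The implementation in [7] tries several random directions in each cell and keeps the best. We abstract this by giving each node a *menu* of $2^b$ functions, fixed without looking at the data. The functions need not be linear, and the learner may pick entries and real thresholds with full knowledge of the distribution. We prove the following about the vector quantization (VQ) error; formal statements are in the next section.

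> Suppose a fraction $\epsilon$ of the variance lies outside $d$ dimensions, and $D$ is unrestricted. After an initial phase, the best guarantee on relative VQ error at average depth $k$ exceeds $\epsilon$ by $\Theta\big(\epsilon d^2/(k(d+b))\big)$.

Exponential convergence thus gives way to a $1/k$ law. Improving it by more than a constant factor takes menus exponentially large in $d$. We also show that on noisy spheres the projection split of [7] asymptotically meets our lower bound. Among hyperplane trees with $b=o(d)$, even its leading constant $\pi/2$ is optimal as $d$ grows.

### Manifold learning and communication

Later analyses of RP trees and their relatives [5, 6, 11, 15] assume low dimension in the cell being split, and the impossibility results in this literature concern axis-parallel splits. The closest work on noise is by Abdullah, Andoni, Kannan and Krauthgamer [1]. They study a subspace perturbed by Gaussian noise, observe that a random projection can lose the nearest neighbor, and give spectral algorithms that find it. We know of no earlier trade-off between depth, storage per node and VQ error in this setting.

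Our lower bound treats a walk down the tree as a conversation between a party holding the noise and a party holding the subspace. Barnes, Han and Özgür [3] bound the Fisher information of a one-way message. Hadar, Liu, Polyanskiy and Shayevitz [8] prove a $1/k$ law for interactively estimating a correlation, and [9, 13, 14] treat vector versions.

For a single vector, Lemma 6(a) below is the infinitesimal form of an inequality in [8]. We give a short determinant proof that charges the two parties at different rates; conditional covariances were used for a related purpose by Vidick [16]. To reach trees and the exact constant, we must also handle real thresholds and exploit the convexity of cells. The constant $\pi/2$ is familiar from one-bit estimation with independent scalar samples [10].

## 2 Trees with menus

### 2.1 Spatial data structures

**Definition 1** *A $b$-bit scheme assigns to each node of the infinite binary tree a menu of at most $2^b$ measurable functions $\mathbb R^D\to\mathbb R$. Menus may be random, and may depend on the entries picked at the node's ancestors, but are otherwise independent of the data. The scheme is* linear *if all entries are nonzero linear functions.*

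*A* learner *sees the menus and the data distribution, and may be randomized. It outputs a finite tree with at least one split. Each internal node has a rule $f(x)\le t$, with $f$ from its menu and $t\in\mathbb R$ arbitrary.*

The *average depth* is the expected depth of the leaf containing a random data point $X$. The *VQ error* is the expected squared distance from $X$ to the mean of that leaf. Both expectations include the randomness of the tree. Thresholds and leaf means cost nothing to store.

| Split | Bits $b$ |
|---|---|
| RP tree split by projection | $0$ |
| Any choice among $m$ random directions, fresh or shared | $\lceil\log_2 m\rceil$ |
| $k$-d tree, with any rule for the coordinate | $\lceil\log_2 D\rceil$ |
| Learned direction with $s$ nonzero $p$-bit entries | $s(p+\lceil\log_2 D\rceil)$ |

A principal eigenvector, stored to fixed precision, takes order $D$ bits. So does the cell mean in the full-dimensional *split by distance* of [7]. Our bounds for small $b$ therefore do not apply to that split. They do apply to the projected version that [7] uses in practice (Section 3.1).

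### 2.2 Random projection trees on a noisy sphere

Our hard example is a sphere in an unknown subspace. Let $U$ be a $D\times d$ matrix of independent $N(0,1)$ entries. Given $U$, a data point is
$$X=\frac{UZ+\sigma\xi}{\sqrt D},\qquad Z\text{ uniform on }S^{d-1},\quad \xi\sim N(0,I_D),\tag{1}$$
with $Z$ and $\xi$ independent. For large $D$, this is nearly a unit sphere plus noise of total variance $\sigma^2$. The *latent error* of a tree is
$$R=\mathbb E\,\big\|Z-\mathbb E[Z\mid U,\text{tree},\text{leaf}]\big\|^2 .$$
It measures how well the leaf locates a point on the manifold.

The *best-of-$m$ RP tree* applies the following rule to the data distribution in every cell. For $m=1$ this is the split by projection of [7].

**procedure** CHOOSERULE(cell)

1. Draw $m$ fresh, uniformly random directions.
2. On each, find a threshold that most reduces the variance of the projected data.
3. Return the one of these $m$ splits that most reduces the VQ error in $\mathbb R^D$.

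### 2.3 Theoretical foundations

**Theorem 2** *Let $d\ge2$ and $\sigma>0$, and let $D$ be arbitrary. On the data (1), every $b$-bit scheme and learner of average depth at most $k$ (averaged also over $U$) have*
$$R\ \ge\ \left(1+\frac{G}{\sigma^2(d-1)^2}\right)^{-1},$$
*where*

- *$G=4k(d+b)$ for arbitrary schemes;*
- *$G=k\big(\sqrt{2d/\pi}+5\sqrt{b+\ln d}\,\big)^2$ for linear schemes.*

As in [7], a distribution has *covariance dimension* $(d,\epsilon)$ if the top $d$ eigenvalues of its covariance make up at least a $1-\epsilon$ fraction of the trace. We impose this only at the root. Call the VQ error divided by this trace the *relative error*.

Let $\mathcal E(k,b,d,\epsilon)$ be the infimum of the numbers $e$ with the following property: in every ambient dimension, some $b$-bit scheme and learner achieve average depth at most $k$ and relative error at most $e$ on all distributions of covariance dimension $(d,\epsilon)$.

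**Theorem 3** *There is an absolute constant $C$ such that, for integers $d\ge2$ and $b\ge1$, $0<\epsilon\le1/2$, and $k\ge128\,d\ln\frac{d+b}{\epsilon d}$,*
$$\frac1{20}\cdot\frac{\epsilon d^2}{k(d+b)}\ \le\ \mathcal E(k,b,d,\epsilon)-\epsilon\ \le\ C\cdot\frac{\epsilon d^2}{k(d+b)} .$$
*The upper bound uses only random directions. If directions are unrestricted, the corresponding infimum is at most $\epsilon+e^{-k/(64d)}$.*

The upper bound assumes nothing about outliers or the form of the noise, but its thresholds differ from those of [7]. Under Gaussian noise we can analyze the original thresholds. Define
$$\lambda_m=\frac1d\,\mathbb E\max_{i\le m}\|g_i\|^2,\qquad g_1,\dots,g_m\text{ independent }N(0,I_d).$$
Then $\lambda_1=1$. The usual lower bound for a maximum of Gaussians gives $d\lambda_m\ge c\,(d+\log_2m)$ for an absolute constant $c>0$.

**Theorem 4** *Fix $d,m\ge1$ and $\sigma>0$. Let $X=QZ+\sigma\xi/\sqrt D$, where $Q$ is a $D\times d$ matrix with orthonormal columns, $\|Z\|\le2$, and $\xi\sim N(0,I_D)$ is independent of $Z$. Let $V_k$ be the latent error of the best-of-$m$ RP tree of depth $k$. Then*
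$$\limsup_{k\to\infty}\ \limsup_{D\to\infty}\ \sup_{Q,\ \text{law of }Z}\ kV_k\ \le\ \frac\pi2\cdot\frac{\sigma^2d}{\lambda_m}.$$

This covers (1). Write $U/\sqrt D=QS$ with $S=(U^{\mathsf T}U/D)^{1/2}$, which tends to $I_d$ in probability, and apply the theorem to $SZ$. Comparing with Theorem 2 in the same limit gives two conclusions.

- The best-of-$2^b$ RP tree is within an absolute constant factor of every $b$-bit scheme, linear or not.
- For $b\le d$, the tree with a *single* random direction per node is within a factor $1+O\big(\sqrt{(b+\ln d)/d}\big)$ of every linear $b$-bit scheme.

The proofs are in the supplementary material.

## 3 Consequences

### 3.1 The streaming version of the RP tree

The streaming algorithm of [7] picks directions from a shared dictionary of size $m$. It replaces splits by distance with tests of whether a projection lies in an interval. Such a test can be simulated by two thresholds, and a tree grown from a sample is the output of a randomized learner.

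So Theorem 2 applies with $b=\lceil\log_2m\rceil$ and the depth doubled. For fixed $d$, $m$ and $\sigma$, the latent error on a fresh point is $\Omega(1/k)$, however long the stream.

### 3.2 The ambient dimension returns

By Theorem 2, latent error $R\le1/2$ requires
$$k(d+b)\ \ge\ \frac{\sigma^2(d-1)^2}{8R}.$$
Least squares with $U$ known has error $\sigma^2d/(D-d-1)$. For large $D$, coming within a constant factor of this requires $k(d+b)=\Omega(dD)$. When $b=O(d)$, the tree needs $\Omega(D)$ levels, which is the behavior of $k$-d trees that RP trees were designed to escape.

The same bound limits regression. Fix $d$ and $\sigma$, and predict $Z$ by a constant on each leaf of a tree of average depth $O(\log n)$ grown from $n$ samples. The mean squared error is $\Omega(1/\log n)$ with menus of bounded size. It is $\Omega(1/\log^2n)$ with menus of size polynomial in $n$. Both bounds hold uniformly in $D$, although the Bayes error tends to zero as $D$ grows.

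### 3.3 A synthetic dataset

The first synthetic dataset of [7] has coordinates $p+N(0,1)$, with $p$ uniform on $[0,1]$. After rescaling, it is the case $d=\sigma=1$ of Theorem 4, which gives the asymptotic bound $\pi/(2\lambda_mk)$.

The same proof, with $g\equiv1$, applies to a $k$-d tree that uses the same threshold rule and a new coordinate at each level. It gives $\pi/(2k)$, exactly as for one random direction per node. Selection improves the bound by the factor $\lambda_m\sim2\ln m$. This suggests that the advantage reported on this dataset comes from selecting among directions, though our asymptotic bounds do not prove it for the shallow trees in that experiment.

# Supplementary material

## A Gaussian preliminaries

Write $N$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $H$ for entropy in nats. Splitting on an event with indicator $I$ and probability $p$ reduces the total variance of a random vector $V$ by
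$$\frac{\|\mathrm{Cov}(V,I)\|^2}{p(1-p)}.$$
We call this the *gain* for $V$.

**(F1)** Gaussians maximize entropy for a given covariance. So a law with mean $a$ and covariance $A$ has relative entropy at least
$$\tfrac12\big(\|a\|^2+\operatorname{tr}A-D-\ln\det A\big)\ \ge\ \tfrac12\|a\|^2$$
with respect to $N(0,I_D)$. Conditioning on an event of probability $p$ creates relative entropy at most $\ln(1/p)$. Hence $\mathbb E\|\mathbb E[\xi\mid L]\|^2\le2H(L)$ for any discrete $L$.

**(F2)** Splitting $N$ at $t$ has gain
$$\frac{\varphi(t)^2}{\Phi(t)(1-\Phi(t))}\le\frac2\pi,$$
with equality only at $t=0$. Indeed, comparing the Gaussian measures of a square and its circumscribed disk gives $(2\Phi(t)-1)^2<1-e^{-t^2}$ for $t\ne0$.

**(F3)** Condition $\xi\sim N(0,I_D)$ on a convex set of positive measure. Then its covariance is at most $I_D$, and a split with probabilities $p,1-p$ has gain at most $\min\{2/\pi,\ 2p\ln(e/p)\}$.

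To see this, fix a unit vector $u$. By Prékopa's theorem [12], the density of $u\cdot\xi$ is $\varphi$ times a log-concave function. By Caffarelli's theorem [4], such a law is that of $h(N)$ for a nondecreasing 1-Lipschitz $h$. Its variance is therefore at most 1. If $\mathbb P(N>t)=p$, then
$$\mathrm{Cov}(u\cdot\xi,I)\le\mathrm{Cov}(h(N),1_{N>t})\le\mathrm{Cov}(N,1_{N>t}),$$
where the last step holds because $x-h(x)$ is nondecreasing. So the gain is at most that of splitting $N$ at $t$. Now apply (F2) and (F1).

## B Proof of Theorem 2

Condition on the menus and the learner's randomness, so that the tree is a function of $U$. This loses nothing, since the claimed bound is convex in $k$. Put $r=d-1$.

### B.1 From latent error to Fisher information

Fix $U$, and let $p_\ell(z)$ be the probability of leaf $\ell$ given $Z=z$. Discard leaves of measure zero; the other $p_\ell$ are smooth and positive. With $\nabla$ the gradient along the sphere, let
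$$J=\mathbb E_Z\sum_\ell\frac{\|\nabla p_\ell(Z)\|^2}{p_\ell(Z)}.$$
The following is a spherical form of the van Trees inequality.

**Lemma 5** *The latent error given $U$ satisfies $R_U\ge(1+J/r^2)^{-1}$.*

*Proof.* Let $\hat z_\ell=\mathbb E[Z\mid\ell]$, and let $\hat Z$ be its value at the random leaf. Then $\mathbb E\|\hat Z\|^2=\mathbb E[\hat Z\cdot Z]=1-R_U$.

The function $z\mapsto\hat z_\ell\cdot z$ has gradient $\hat z_\ell-(\hat z_\ell\cdot z)z$ and is an eigenfunction of the spherical Laplacian with eigenvalue $-r$. Integration by parts and Cauchy–Schwarz give
$$r(1-R_U)=\mathbb E_Z\sum_\ell\big(\hat z_\ell-(\hat z_\ell\cdot Z)Z\big)\cdot\nabla p_\ell(Z)\le\sqrt{J\;\mathbb E\big[\|\hat Z\|^2-(\hat Z\cdot Z)^2\big]} .$$
The last expectation is at most $(1-R_U)-(1-R_U)^2=R_U(1-R_U)$. Squaring and rearranging proves the lemma. ∎

By Jensen's inequality, it remains to show $\mathbb E_UJ\le G/\sigma^2$.

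Fix $z$, and let $W$ be the $D\times r$ matrix obtained by applying $U$ to an orthonormal basis of $z^\perp$. Then $Uz$, $W$ and $\xi$ are independent and standard Gaussian. Differentiating the density of $X$ gives
$$\sum_\ell\frac{\|\nabla p_\ell(z)\|^2}{p_\ell(z)}=\frac1{\sigma^2}\sum_\ell p_\ell(z)\,\big\|W^{\mathsf T}\mathbb E[\xi\mid U,z,\ell]\big\|^2 .$$
Now also fix $Uz$. The point $X$ becomes a function of $\xi$ alone, and the tree a function of $W$ alone. Since $G$ is linear in $k$, it suffices to prove
$$\mathbb E\big\|W^{\mathsf T}\mathbb E[\xi\mid W,\text{leaf}]\big\|^2\le G,\tag{2}$$
where $k$ now denotes the average depth given $z$ and $Uz$.

### B.2 From trees to protocols

Alice holds $\xi$ and some private randomness, and Bob holds $W$. They find the leaf by exchanging messages. Each partial transcript specifies a product event, so their inputs remain independent given the transcript.

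Fix an integer $M\ge2$. At a node with rule $f(x)\le t$, they proceed as follows.

1. Bob names $f$, using $b$ bits. Both can then compute the distribution function $F$ of $f(X)$ given the transcript.
2. Alice draws $\Theta$ uniformly from $[F(f(X)-),F(f(X))]$. Given the transcript and $W$, it is uniform on $[0,1]$. Almost surely, $f(X)\le t$ if and only if $\Theta\le F(t)$.
3. In successive *rounds*, Bob announces the next base-$M$ digit of $F(t)$. Alice says whether the corresponding digit of $\Theta$ is smaller, equal or larger. The first difference determines the child.
4. Bob says whether that child is a leaf.

Whatever the past, a round ends step 3 with probability $1-1/M$. So the expected total number of rounds is $kM/(M-1)$.

The full transcript $\Pi$ is almost surely finite and determines the leaf. Let $a=\mathbb E[\xi\mid\Pi]$, which also equals $\mathbb E[\xi\mid\Pi,W]$. By Jensen's inequality, the left side of (2) is at most $\mathbb E\|W^{\mathsf T}a\|^2$.

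Let $\alpha_\Pi$ and $\beta_\Pi$ be the probabilities of Alice's and Bob's sides of the product event. Put $I_A=\mathbb E\ln(1/\alpha_\Pi)$ and $I_B=\mathbb E\ln(1/\beta_\Pi)$. Each is the sum of the conditional entropies of that party's messages. Therefore
$$I_B\le k\Big((b+1)\ln2+\frac M{M-1}\ln M\Big).\tag{3}$$
When $M=2$, Alice has only two possible replies in each round, so $I_A\le2k\ln2$.

### B.3 What a protocol can reveal

**Lemma 6**

*(a) $\mathbb E\|W^{\mathsf T}a\|^2\le2rI_A+2I_B$.*

*(b) If $\mathrm{Cov}(\xi\mid\Pi)\preceq I_D$ almost surely, then $\mathbb E\|W^{\mathsf T}a\|^2\le\big(\sqrt{r\,\mathbb E\|a\|^2}+\sqrt{2I_B}\big)^2$.*

*Proof.* Let $A=\mathrm{Cov}(\xi\mid\Pi)$ and $B=\mathbb E[WW^{\mathsf T}\mid\Pi]/r$. Both are positive definite. Conditional independence gives
$$\mathbb E\|W^{\mathsf T}a\|^2=\mathbb E\|W^{\mathsf T}\xi\|^2-\mathbb E\|W^{\mathsf T}(\xi-a)\|^2=r\big(D-\mathbb E\operatorname{tr}AB\big).\tag{4}$$

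(a) The eigenvalues of $AB$ are positive, and $x\ge1+\ln x$. Hence
$$\operatorname{tr}AB\ge D+\ln\det A+\ln\det B.$$
Since $\mathbb E(\|a\|^2+\operatorname{tr}A)=D$, averaging (F1) gives $-\mathbb E\ln\det A\le2I_A$.

The law of $W$ given $\Pi$ has no more entropy than $r$ independent $N(0,B)$ columns. So
$$\ln(1/\beta_\Pi)\ge\tfrac r2(\operatorname{tr}B-D-\ln\det B).$$
Since $\mathbb E\operatorname{tr}B=D$, we get $-r\,\mathbb E\ln\det B\le2I_B$. Substitute both bounds in (4).

(b) Let $K=I_D-A$. Its eigenvalues $\kappa_i$ lie in $[0,1]$, and $\mathbb E\operatorname{tr}K=\mathbb E\|a\|^2$. The right side of (4) equals $\mathbb E\operatorname{tr}(W^{\mathsf T}KW)$.

Fix a transcript, and with it $K$. The conditional density of $W$ is at most $1/\beta_\Pi$ times the Gaussian density. For $0<s<1/2$, Jensen's inequality and the chi-squared moment generating function give
$$s\,\mathbb E\big[\operatorname{tr}(W^{\mathsf T}KW)\mid\Pi\big]\le\ln\frac1{\beta_\Pi}-\frac r2\sum_i\ln(1-2s\kappa_i)\le\ln\frac1{\beta_\Pi}+\frac{rs\operatorname{tr}K}{1-2s}.$$
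Thus $\mathbb E\|W^{\mathsf T}a\|^2\le I_B/s+r\,\mathbb E\|a\|^2/(1-2s)$. Optimize over $s$. ∎

**Arbitrary schemes.** Take $M=2$. By (3) and Lemma 6(a), the left side of (2) is at most
$$2k(2d+b+1)\ln2\le4k(d+b).$$

**Linear schemes.** Take $M=d$. Now $F$ is continuous, and each of Alice's replies confines $\xi$ to a slab or halfspace. So $\xi$ is always a Gaussian conditioned on a convex set, and (F3) applies.

View a round as two splits. The first separates "smaller" from the other replies and gains at most $2/\pi$. The remainder is convex; let its probability be $p$. The second split cuts from it the reply "equal", whose conditional probability is $1/(dp)$. This contributes at most
$$p\cdot\frac2{dp}\ln(edp)\le\frac2d\ln(ed).$$
The conditional mean of $\xi$ is a martingale, so these gains add up over the rounds:
$$r\,\mathbb E\|a\|^2\le r\cdot\frac{kd}{d-1}\Big(\frac2\pi+\frac{2\ln(ed)}d\Big)\le k\Big(\frac{2d}\pi+5\ln d\Big).$$
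By (3), $2I_B\le k(2b+6\ln d)$. Since $\sqrt5+\sqrt6<5$, Lemma 6(b) gives (2). ∎

## C Proof of Theorem 3

### C.1 Lower bound

Use the data (1) with $\sigma^2<\epsilon/(1-\epsilon)$. Call $U$ *good* if the singular values of $U/\sqrt D$ lie in $[1-\delta,1+\delta]$. This has probability tending to 1 as $D\to\infty$. For small $\delta$, a good $U$ gives covariance dimension $(d,\epsilon)$ and total variance at most $(1+\delta)^2+\sigma^2$.

Run the given learner when $U$ is good, and make a single split otherwise. For good $U$, the VQ error has two orthogonal parts.

- In the range of $U$, the noise has variance $\sigma^2d/D$. By the triangle inequality in $L^2$, the error there is at least $(1-\delta)^2R_U-2\sigma\sqrt{d/D}$.
- In the orthogonal complement, the error is at least $\sigma^2(D-d-2k\ln2)/D$. This follows from (F1), because the leaf has expected entropy at most $k\ln2$.

Since $R_U\le1$, the bad $U$ contribute $o(1)$ to $R$. Average over $U$ and apply Theorem 2. Letting $D\to\infty$, then $\delta\to0$, then $\sigma^2\to\epsilon/(1-\epsilon)$ gives
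$$\mathcal E-\epsilon\ge\Big(\frac1{1-\epsilon}+\frac{4k(d+b)}{\epsilon(d-1)^2}\Big)^{-1}.$$
As $k\ge d$ and $\epsilon\le1/2$, the first summand is at most a quarter of the second. Now use $d-1\ge d/2$.

### C.2 Upper bound

The construction combines stochastic gradient descent, dithered quantization [18], and thresholds centered on the current estimate, as in [2].

Normalize $X$ to have mean zero and total variance 1. Write $X=X_\parallel+X_\perp$, where $X_\parallel$ lies in the span of the top $d$ eigenvectors. Then $\tau^2:=\mathbb E\|X_\perp\|^2\le\epsilon$.

Each menu contains $m=2^b-1$ fresh $N(0,I_D)$ directions, together with the direction used at the parent. Put $\lambda=\lambda_m$, so that $d\lambda=\Omega(d+b)$.

A path down the tree is divided into *stages*. At the start of a stage, the node determines an estimate $h$ of $X_\parallel$, initially zero. Let $\rho=\mathbb E\|X_\parallel-h\|^2$, with the expectation over all randomness. A stage with step size $\alpha$ runs as follows.

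1. Pick the fresh direction $v$ whose component $g$ in the top subspace is longest. Write $v=g+w$.
2. Let $s=v\cdot(X-h)$. Lay down a grid on the line with spacing $\Delta=\sqrt{\lambda\rho+\tau^2}$ and a uniformly random offset.
3. Compare $s$ with grid points, moving outward from zero, until its grid interval is known. Let $\hat s$ be the midpoint of that interval.
4. Replace $h$ by $h+(\alpha/\lambda)\hat sg$.

Each comparison is a threshold on $v\cdot X$, so it is a legal split.

The vector $g$ is rotationally symmetric in the top subspace, and $w$ is standard Gaussian in its complement. They are independent of each other and of $(X,h)$. Hence $\mathbb Es^2=\Delta^2$. A stage makes at most $|s|/\Delta+3$ comparisons, which is at most 4 on average.

The random offset makes $\hat s-s$ uniform on $[-\Delta/2,\Delta/2]$ and independent of $(X,h,v)$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\|g\|^2\le4d\lambda$, so $\mathbb E\|g\|^4\le3(d\lambda)^2$. Therefore
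$$\mathbb E\big[\hat s\,g\cdot(X_\parallel-h)\big]=\lambda\rho,$$
$$\mathbb E\big[\hat s^2\|g\|^2\big]\le3d\lambda^2\rho+d\lambda\Big(\tau^2+\frac{\Delta^2}{12}\Big)\le4d\lambda^2\rho+2d\lambda\tau^2 .$$
For $\alpha\le1/(4d)$, the error after the stage thus satisfies
$$\rho'\le(1-\alpha)\rho+2d\alpha^2\tau^2/\lambda .\tag{5}$$

Let $n=\lfloor k/8\rfloor\ge k/16$. First run $n$ stages with $\alpha=1/(4d)$. By (5), they leave $\rho\le e^{-n/(4d)}+\tau^2/(2\lambda)$.

Then run $n$ stages with $\alpha=2/i$, for $i=8d,\dots,8d+n-1$. Since $(i-1)/i^2\le1/(i+1)$, inequality (5) preserves the invariant
$$\rho\le e^{-n/(4d)}+\frac{8d\tau^2}{\lambda i}.$$

The average depth is at most $8n\le k$. The leaf mean is at least as good a codeword as $h$, so the VQ error is at most
$$\epsilon+e^{-k/(64d)}+\frac{128\,d\epsilon}{\lambda k}.$$
This tree may be infinite. Truncating it at a large depth changes the error arbitrarily little, by martingale convergence.

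Finally, the hypothesis on $k$ gives
$$e^{-k/(64d)}=e^{-k/(128d)}\cdot e^{-k/(128d)}\le\frac{128d}k\cdot\frac{\epsilon d}{d+b},$$
which proves the upper bound.

With unrestricted directions, use $g$ in place of $v$ and take $\Delta=\sqrt{\lambda\rho}$. The term in $\tau^2$ disappears from (5), leaving VQ error at most $\epsilon+e^{-k/(64d)}$. ∎

## D Proof of Theorem 4

Call a threshold *optimal* for a real random variable $Y$ if it maximizes the gain for $Y$.

**Lemma 7** *Fix $\sigma>0$.*

*(a) For every $K$ there are $K'$ and $\eta>0$ with this property. If $|T|\le K$, $T$ is independent of $N$, and $\|Y-T-\sigma N\|_{L^2}\le\eta$, then all optimal thresholds for $Y$ lie in $[-K',K']$.*

*(b) For every $\delta>0$ there is $\eta>0$ with this property. If $\|Y-\mu-\sigma N\|_{L^2}\le\eta$ for a constant $\mu$, then all optimal thresholds for $Y$ lie within $\delta\sigma$ of $\mu$.*

*Proof.* Suppose $Y_n\to Y_\infty$ in quadratic Wasserstein distance, where $Y_\infty$ has a positive density. The gains, as functions of the threshold $t$, converge locally uniformly.

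By Cauchy–Schwarz, a gain is at most twice the integral of $(Y_n-\mathbb EY_n)^2$ over the less probable side. By uniform integrability, this tends to zero as $|t|\to\infty$, uniformly in $n$. So the optimal thresholds for $Y_n$ are eventually bounded, and accumulate only at optimal thresholds for $Y_\infty$.

Part (a) follows because the laws on $[-K,K]$ form a compact set. Part (b) follows by translating to $\mu=0$ and using (F2). ∎

Below, $o(1)$ refers to $D\to\infty$ at a fixed level $j$. All estimates are uniform in $Q$ and the law of $Z$.

### D.1 A fresh direction sees fresh noise

Take the candidate directions to be $N(0,I_D)$, since their length is irrelevant. Let $\mathcal F_j$ record the candidates above level $j$ and the level-$j$ cell containing $X$. Put $\mu_j=\mathbb E[Z\mid\mathcal F_j]$, and let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal F_j$.

Let $P$ project onto the span of the directions used on the path to the cell. The cell constrains only $Z$ and $P\xi$. So for a candidate $v$ at level $j$,
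$$v\cdot X=g\cdot Z+\zeta+\sigma'N,$$
where
$$g=Q^{\mathsf T}v,\qquad\zeta=\frac{\sigma\,v\cdot P\xi}{\sqrt D},\qquad\sigma'=\frac{\sigma\|v-Pv\|}{\sqrt D}.$$
Given $\mathcal F_j$ and the candidates, $N$ is standard normal and independent of $(Z,\zeta)$. The $m$ vectors $g$ are independent $N(0,I_d)$, and independent of $(\mathcal F_j,Z,Z')$.

The range of $P$ lies in the span of at most $m2^j$ earlier candidates, and that span is independent of $\xi$. So $\mathbb E\zeta^2\le\sigma^2m2^j/D$. Also $\sigma'\to\sigma$ in probability.

Thus the conditional $L^2$ distance between $v\cdot X$ and $g\cdot Z+\sigma N$ tends to zero in probability. The latter variable has a bounded density. So the conditional probability that the two fall on different sides of a threshold also tends to zero in probability, uniformly in the threshold.

### D.2 Large errors are exponentially rare

We claim that for every $\gamma>0$ there are $C$ and $q<1$ such that, at each level $j$,
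$$\mathbb P(\|Z-Z'\|>\gamma)\le Cq^j+o(1).\tag{6}$$
The proof uses a square-root potential, in the manner of Walker [17].

Let $\kappa=\gamma/(4m)$, and choose $K$ with $\mathbb P(\|g\|>K)\le1/(4m)$. Cover the ball of radius 2 by finitely many subsets of diameter at most $\kappa/(4K)$. Consider two of these, $C_1$ and $C_2$, containing points $z_1$ and $z_2$ with $\|z_1-z_2\|>\gamma$. Then
$$\mathbb P(Z\in C_1,Z'\in C_2)\le\psi_j:=\mathbb E\sqrt{\mathbb P(Z\in C_1\mid\mathcal F_j)\,\mathbb P(Z\in C_2\mid\mathcal F_j)} .$$
Suppose a split sends these two sets left with conditional probabilities $p_1$ and $p_2$. It multiplies the square root, in conditional expectation, by
$$\sqrt{p_1p_2}+\sqrt{(1-p_1)(1-p_2)}\le\sqrt{1-(p_1-p_2)^2}.$$

With probability at least $1/2$, independently of $\mathcal F_j$, all $m$ candidates have $\|g\|\le K$ and $|g\cdot(z_1-z_2)|\ge\kappa$. In that case, whichever candidate is selected, $g\cdot C_1$ and $g\cdot C_2$ lie in $[-2K,2K]$ with a gap of at least $\kappa/2$ between them. By Lemma 7(a), the threshold is bounded by some $K'$, outside an event of probability $o(1)$.

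If that threshold is applied to $g\cdot Z+\sigma N$, then
$$|p_1-p_2|\ge c:=\frac\kappa{2\sigma}\,\varphi\Big(\frac{K'+2K}\sigma\Big).$$
Passing back to $v\cdot X$ changes the joint probability of each set and each side by $o(1)$. Hence
$$\psi_{j+1}\le\tfrac12\big(1+\sqrt{1-c^2}\big)\psi_j+o(1).$$
Summing over the pairs $C_1,C_2$ proves (6).

Apply (6) with $\gamma/2$, and use the bounds
$$\|Z-\mu_j\|\le\tfrac\gamma2+4\,\mathbb P\big(\|Z-Z'\|>\tfrac\gamma2\mid\mathcal F_j,Z\big),$$
$$\mathbb E\big[\|Z-\mu_j\|^2\mid\mathcal F_j\big]\le\tfrac{\gamma^2}8+8\,\mathbb P\big(\|Z-Z'\|>\tfrac\gamma2\mid\mathcal F_j\big).$$
By Markov's inequality, with new constants $C$ and $q<1$, the following hold outside an event of probability $Cq^j+o(1)$:
$$\|Z-\mu_j\|\le\gamma,\qquad\|Z'-\mu_j\|\le\gamma,\qquad\mathbb E\big[\|Z-\mu_j\|^2\mid\mathcal F_j\big]\le\gamma^2.\tag{7}$$

### D.3 The gain from one level

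For any candidate split, the covariance of $\xi$ with the side indicator lies in the span of $v$ and the path directions. Its expected gain for the noise $\sigma\xi/\sqrt D$ is therefore at most $\sigma^2m2^{j+1}/D=o(1)$.

The square roots of the gains for $X$ and for $Z$ differ by at most the square root of the gain for the noise, and gains for $Z$ are at most 4. So $V_j-V_{j+1}$ is at least the expected gain for $Z$ of the candidate with the longest $g$, minus $o(1)$.

Let $g$, $t$ and $I=1_{v\cdot X>t}$ belong to that candidate. Covariances below are conditional on $\mathcal F_j$ and the candidates. Since $\mathbb E\|g\|^2=d\lambda_m$, Cauchy–Schwarz gives
$$V_j-V_{j+1}\ge4\,\mathbb E\|\mathrm{Cov}(Z,I)\|^2-o(1)\ge\frac{4\big(\mathbb E\,\mathrm{Cov}(g\cdot Z,I)\big)^2}{d\lambda_m}-o(1).\tag{8}$$
By Section D.1,
$$\mathbb E\,\mathrm{Cov}(g\cdot Z,I)=\tfrac12\,\mathbb E\Big[g\cdot(Z-Z')\Big(\Phi\big(\tfrac{g\cdot Z-t}\sigma\big)-\Phi\big(\tfrac{g\cdot Z'-t}\sigma\big)\Big)\Big]+o(1).$$
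The integrand is nonnegative.

Fix $\delta>0$ and a new, large constant $K$. Choose $\gamma$ with $K\gamma\le\min(\delta\sigma,\eta/2)$, where $\eta$ comes from Lemma 7(b).

Suppose $\|g\|\le K$ and (7) holds. Outside an event of probability $o(1)$, Lemma 7(b) gives $|t-g\cdot\mu_j|\le\delta\sigma$. Both arguments of $\Phi$ then lie in $[-2\delta,2\delta]$, so the integrand is at least $\varphi(2\delta)\,(g\cdot(Z-Z'))^2/\sigma$.

Put $\lambda'=\mathbb E[\|g\|^2;\ \|g\|\le K]/d$. By rotational symmetry,
$$\tfrac12\,\mathbb E\big[(g\cdot(Z-Z'))^2;\ \|g\|\le K\big]=\lambda'V_j.$$
This last integrand is at most $16K^2$, so removing the exceptional events costs $O(q^j)+o(1)$. Substituting in (8),
$$V_j-V_{j+1}\ge\omega V_j^2-O(q^j)-o(1),\qquad\omega=\frac{4\varphi(2\delta)^2\lambda'^2}{\sigma^2d\lambda_m}.\tag{9}$$

### D.4 Summing over levels

Fix $\theta\in(0,1)$, and suppose $V_k>1/(\omega k)$. Since $V_j$ is nonincreasing, the same bound holds for all $j\le k$.

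Take $k$ large, and then $D$ large. For $\sqrt k\le j<k$, the error terms in (9) are then at most $\theta\omega V_j^2$. It follows that $1/V_{j+1}\ge1/V_j+(1-\theta)\omega$ for these $j$, and so
$$V_k\le\frac1{(1-\theta)\,\omega\,(k-\sqrt k-1)}.$$
This also holds trivially if $V_k\le1/(\omega k)$.

Finally, let $\theta,\delta\to0$ and $K\to\infty$. Then $\omega\to2\lambda_m/(\pi\sigma^2d)$, which proves the theorem. ∎
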